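\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Asc}{\mathtt{Ascent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Up-Concavity in an Unknown Norm:\\
Optimal Exponents for Feasible and Unrestricted Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\gamma$-weakly $\theta$-up-concave functions of Pedramfar and Aggarwal, marginal gains may grow with the size of the solution. We ask how well these functions can be maximized when the growth exponent is known but the way size is measured is not, so that $\theta=N^\sigma$ for an unknown monotone norm $N$ on $\mathbb{R}^d$. The answer depends on where the objective may be queried. With polynomially many queries at feasible points, the best approximation coefficient over convex sets containing the origin is $\Theta(d^{-\sigma/2})$. With queries anywhere in the unit cube, it is $d^{-\sigma/(\sigma+2)}$ up to a factor $O(\log d)$, so the exponent stays below one however fast marginal gains grow. The algorithm for the second model solves the problem with an inflated budget and then shrinks the budget in a constant number of stages. Each stage loses value only linearly in the shrinking factor. We also determine both coefficients for every individual matroid, up to polylogarithmic factors, from its packings of disjoint bases. The feasible-query coefficient is attained online with square-root regret and one stochastic gradient per round.
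\end{abstract}

\section{Introduction}

Allocation problems often have increasing returns at small scales, which rules out both concavity and DR-submodularity. We study $\max_{x\in\K}f(x)$ for such objectives, where $f$ is nonnegative and monotone and $\K\subseteq[0,1]^d$ is convex. The goal is a feasible point whose value is at least a fraction $\alpha$ of the optimum.

Ghadiri, Santiago and Shepherd~\cite{GSS} control increasing returns through one-sided smoothness, which lets directional derivatives grow like a power of $\|x\|_1$. Pedramfar and Aggarwal~\cite{PA26} replace this power by an arbitrary monotone scaling $\theta$. For $\theta=\|\cdot\|_1^\sigma$ and matroid constraints they obtain a dimension-free coefficient. For $\theta=N^\sigma$ with a general monotone norm $N$, their Corollary~2 gives
\begin{equation}\label{eq:PA}
1-\exp\Big(-\frac{\gamma}{\sigma+1}\Big(\frac{r_N}{R_N}\Big)^{\sigma}\Big),
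\qquad r_N=\min_{x\in\K^*}N(x),\qquad R_N=\max_{x,y\in\K}N(x\vee y),
\end{equation}
where $\K^*$ is the closed convex hull of the maximal points of $\K$. Their algorithm evaluates $\theta$. Moreover, \eqref{eq:PA} has no lower bound that is uniform in $N$. On the triangle $\{x\ge0:x_1+x_2\le1\}$, the norm $|x_1|+\eta|x_2|$ has $r_N/R_N<\eta$.

The norm, however, is part of the objective. In Example~1 of~\cite{PA26}, size is the effective exposure $\ip{a}{x}$ created by an allocation to several channels, and the weights $a$ are exactly what an advertiser does not know. Even a change of units in each coordinate, which preserves DR-submodularity, turns $\|\cdot\|_1$ into a weighted norm. This suggests a question that does not seem to have been studied: \emph{what is the best coefficient if we know how fast marginal gains may grow, but not the norm in which they grow?}

Our contributions are the following. Throughout, constants may depend on $\gamma$ and $\sigma$.
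\begin{itemize}
\item \textbf{Feasible queries.} In the oracle model of~\cite{PA26}, where queries lie in $\K$, the optimal worst-case coefficient is $\Theta(d^{-\sigma/2})$. The hard instances use weighted $\ell_1$ norms, for which the coefficient would be a constant if the weights were known.
\item \textbf{Unrestricted queries.} If the objective can be queried on the whole cube, the exponent drops from $\sigma/2$ to $\sigma/(\sigma+2)$, and this is optimal. The new ingredient is a contraction step (Lemma~\ref{lem:contract}) that moves a good infeasible point toward $\K$ at linear cost, although plain rescaling can cost the power $1+\sigma$.
\item \textbf{Every matroid.} In both models, one combinatorial parameter of a matroid determines its coefficient up to a factor $O(\log^\sigma d)$ (Section~\ref{sec:matroid}).
\item \textbf{Online optimization.} The feasible-query coefficient is attained with one stochastic gradient per round and regret of order $\sqrt T$. For $\sigma\ge1$, the order $d^{-\sigma/2}$ is retained even if the norm changes in every round (Section~\ref{sec:online}).
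\end{itemize}
Appendix~\ref{apx:related} discusses earlier work and the techniques we borrow.

\section{Background and Notation}\label{sec:background}

Let $d\ge2$, and let $\K\subseteq[0,1]^d$ be a closed convex set with $0\in\K$ and $\K\ne\{0\}$. Its Euclidean diameter is $D$, and $\Pi_\K$ is the Euclidean projection. Vector inequalities, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are coordinate-wise. For a set $S$ of coordinates, $\one_S$ is its indicator vector and $x(S)=\sum_{i\in S}x_i$.

Let $\gamma\in(0,1]$, and let $\theta$ be continuous, monotone, and positive away from the origin. Following~\cite{PA26}, $\mathcal F_{\gamma,\theta}$ consists of the nonnegative monotone $C^1$ functions on $[0,1]^d$ such that
\begin{equation}\label{eq:class}
\frac{\gamma\theta(x)}{\theta(y)}\ip{\nabla f(y)}{y-x}\le f(y)-f(x)\le\frac{\theta(y)}{\gamma\theta(x)}\ip{\nabla f(x)}{y-x}
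\qquad\text{whenever } y\ge x\ne0 .
\end{equation}
Our algorithms need only the right-hand inequality, and our hard instances satisfy both. We verify membership with Theorem~2 of~\cite{PA26}: a nonnegative monotone $C^1$ function lies in $\mathcal F_{1,\theta}\subseteq\mathcal F_{\gamma,\theta}$ if
\begin{equation}\label{eq:ndr}
\nabla f(y)/\theta(y)\le\nabla f(x)/\theta(x)\qquad\text{whenever }y\ge x\ne0 .
\end{equation}

We also use the standard bound for online gradient ascent~\cite{Z}. If $v_1\in\K$ and $v_{t+1}=\Pi_\K(v_t+\eta g_t)$, then for all $u\in\K$ and all $T'$,
\begin{equation}\label{eq:oga}
\sum_{t\le T'}\ip{g_t}{u-v_t}\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t\le T'}\|g_t\|_2^2 .
\end{equation}

Inflated copies of $\K$ may leave the cube, so we truncate. For $x\ge0$, put $[x]=x\wedge\one$ and $\bar f(x)=f([x])$. Let $\bar\nabla f(x)$ be $\nabla f([x])$ with the coordinates $i$ such that $x_i\ge1$ replaced by zero. For $x,v\ge0$, the map $r\mapsto\bar f(x+rv)$ is continuous and piecewise $C^1$. Its derivative is $\ip{\bar\nabla f(x+rv)}{v}$ except at finitely many points.

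\section{Up-Concave Functions with an Unknown Norm}\label{sec:setup}

A norm $N$ is \emph{monotone} if $N(x)\le N(y)$ whenever $0\le x\le y$. For $\sigma>0$, define
\[
\mathcal H_{\gamma,\sigma}=\bigcup_{N\text{ monotone norm}}\mathcal F_{\gamma,N^\sigma}.
\]

\begin{example}[Unknown exposure weights]
Let $a\in\mathbb R^d_{>0}$, and let $g$ be a nonnegative monotone $C^1$ function with nonincreasing gradient. Then $f(x)=g(x)+\int_0^{\ip{a}{x}}t^\sigma e^{-t}\,dt$ satisfies~\eqref{eq:ndr} with $\theta(x)=\ip{a}{x}^\sigma$. Hence $f\in\mathcal H_{1,\sigma}$ for every choice of $a$.
\end{example}

\paragraph{Query Models.}
An algorithm knows $\K$, $\sigma$, an accuracy $\varepsilon>0$, and a bound $B>0$ on $\|\nabla f\|_2$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. In the \emph{feasible model} queries lie in $\K$, and in the \emph{unrestricted model} they lie in $[0,1]^d$. To treat the models together, set
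\[
\beta=1\quad\text{(feasible model)},\qquad\qquad\beta=1+\sigma\quad\text{(unrestricted model)}.
\]
A randomized algorithm \emph{has coefficient $\alpha$ on $\K$} if, for every $\varepsilon$, $B$ and every $f\in\mathcal H_{\gamma,\sigma}$ with gradient bound $B$, it makes $\operatorname{poly}(d,B,1/\varepsilon)$ queries and returns $X\in\K$ with $\E f(X)\ge\alpha\max_\K f-\varepsilon$. Our impossibility results allow unlimited computation. Their constants may depend on the polynomial that bounds the number of queries.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] In the feasible model, there is an algorithm with coefficient $\Omega(d^{-\sigma/2})$ on every $\K$. Every algorithm has coefficient $O(d^{-\sigma/2})$ on some downward-closed polytope.
\item[(ii)] In the unrestricted model, there is an algorithm with coefficient $\Omega(d^{-\sigma/(\sigma+2)})$ on every $\K$. Every algorithm has coefficient $O\big((\log d/d)^{\sigma/(\sigma+2)}\big)$ under some cardinality constraint.
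\end{enumerate}
\end{theorem}

The algorithms are given in Section~\ref{sec:alg} and the impossibility results in Section~\ref{sec:lower}.

\section{Norm-Scaled Functions are Upper-Linearizable Above an Anchor}\label{sec:linear}

In this section and the next, fix $f\in\mathcal F_{\gamma,N^\sigma}$ and a comparator $u\in\K\setminus\{0\}$. By monotonicity, $f$ has a nonzero maximizer in $\K$, so excluding $u=0$ loses nothing.

Given an \emph{anchor} $c\in\K\setminus\{0\}$ and a \emph{budget} $s\ge1$, we spend half of the budget on $c$ and optimize the other half. The next inequality is an upper-linearization in the style of~\cite{PA24,PA26}. Its surrogate gradient does not involve $N$. It also allows comparison with any point $p$ that is obtained by adding a multiple of $u$ to the anchor.

\begin{theorem}\label{thm:lin}
Let $z=[sc/2]$. Suppose that $p\in[0,1]^d$, $\nu>0$ and $\Lambda$ satisfy
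\begin{equation}\label{eq:adm}
p\le z+\nu u,\qquad 0\le\Lambda\le\frac{\gamma s}{2\nu}\Big(\frac{N(z)}{N(z)+\nu N(u)}\Big)^{\sigma}.
\end{equation}
For $v\in\K$, define $\mathfrak g(v)=\frac s2\int_0^1\bar\nabla f\big(\frac s2(c+rv)\big)\,dr$. Then
\[
\ip{\mathfrak g(v)}{u-v}\ge\Lambda f(p)-(1+\Lambda)\,\bar f\big(\tfrac s2(c+v)\big).
\]
\end{theorem}

\begin{proof}
Write $x_r=\frac s2(c+rv)$.

\emph{A pointwise bound.} Fix $r\in[0,1]$ and let $y=[x_r]$, so that $y\ge z\ne0$. The vector $(y\vee p)-y=(p-y)_+$ is at most $\nu u$, and it vanishes in every coordinate with $y_i=1$. Since $\nabla f\ge0$,
\[
\ip{\nabla f(y)}{(y\vee p)-y}\le\nu\ip{\bar\nabla f(x_r)}{u},
\qquad
\frac{N(y\vee p)}{N(y)}\le1+\frac{\nu N(u)}{N(z)} .
\]
Monotonicity and~\eqref{eq:class} now give
\[
(f(p)-f(y))_+\le f(y\vee p)-f(y)\le\frac\nu\gamma\Big(1+\frac{\nu N(u)}{N(z)}\Big)^\sigma\ip{\bar\nabla f(x_r)}{u}.
\]
Using~\eqref{eq:adm} and $f(y)\le\bar f(x_1)$, we get $\frac s2\ip{\bar\nabla f(x_r)}{u}\ge\Lambda(f(p)-\bar f(x_1))$.

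\emph{Integration.} It follows that $\ip{\mathfrak g(v)}{u}\ge\Lambda(f(p)-\bar f(x_1))$. Also $\ip{\mathfrak g(v)}{v}=\bar f(x_1)-\bar f(x_0)\le\bar f(x_1)$. Subtracting proves the theorem.
\end{proof}

\begin{definition}
A number $\ell$ is \emph{reachable from $(c,s)$} if $\ell\le\frac{\Lambda}{1+\Lambda}f(p)$ for some $p,\nu,\Lambda$ satisfying~\eqref{eq:adm}.
\end{definition}

Section~\ref{sec:alg} shows that gradient ascent attains every reachable value without knowing $p$, $\nu$ or $\Lambda$. We exhibit two reachable values. The first follows the jump-start idea of~\cite{GSS}: an anchor of large norm allows direct comparison with $u$.

\begin{lemma}\label{lem:direct}
Let $h\ge1$ and $1\le s\le h^\sigma$, and suppose that $N([sc/2])\ge N(u)/(8h)$. Then~\eqref{eq:adm} holds with $p=u$, $\nu=1$ and $\Lambda=\frac{\gamma s}{2}(9h)^{-\sigma}$. In particular, $\frac{\gamma s}{3}(9h)^{-\sigma}f(u)$ is reachable from $(c,s)$.
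\end{lemma}

\begin{proof}
We have $N(z)/(N(z)+N(u))\ge1/(1+8h)\ge1/(9h)$. Since $\Lambda\le\frac12$, we have $\Lambda/(1+\Lambda)\ge\frac23\Lambda$.
\end{proof}

The second reachable value lets us reduce the budget. Multiplying a point by $\varrho<1$ can multiply its value by $\varrho^{1+\sigma}$, as the function $\|x\|_1^{1+\sigma}$ shows. The next lemma says that reoptimizing preserves the value per unit of budget up to a constant, as long as that rate is capped at $h^{-\sigma}f(u)$.

The reason is a dichotomy. A point of large norm is a good anchor. If instead its norm is small, a small multiple of $u$ has the same norm. Once that multiple is added, $\theta$ is nearly constant while the point shrinks, so the value falls only linearly. The algorithm cannot add this unknown vector, but the vector uses so little budget that gradient ascent can compete with it. Let
\[
\kappa=\frac{\gamma^2}{12\cdot9^\sigma}.
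\]

\begin{lemma}[Contraction]\label{lem:contract}
Let $h\ge1$ and $1\le s'\le s\le h^\sigma$, and suppose that $s'/s\ge h^{-1/(1+\sigma)}$. For every $c\in\K\setminus\{0\}$, the number
\[
\kappa\,s'\min\big\{\bar f(sc)/s,\ h^{-\sigma}f(u)\big\}
\]
is reachable from $(c,s')$.
\end{lemma}

\begin{proof}
Put $\varrho=s'/s$, $x=[sc]$, $z=[s'c/2]$ and $\nu=N(x)/N(u)>0$. The vector $\varrho x/2$ is at most $s'c/2$ and at most $\one$. Therefore
\begin{equation}\label{eq:z}
z\ge\varrho x/2,\qquad N(z)\ge\varrho\nu N(u)/2 .
\end{equation}
If $\nu\ge1/(\varrho h)$, then $N(z)\ge N(u)/(2h)$, and Lemma~\ref{lem:direct} proves the claim because $\kappa\le\gamma/(3\cdot9^\sigma)$. Assume from now on that $\nu<1/(\varrho h)$. Since $\varrho h\ge1$, we have $\nu<1$.

\emph{A segment on which the norm is nearly constant.} Let $q=\nu u$ and $y=q\vee x$. For $t\in[0,1]$, put $y_t=q+t(y-q)$ and $G(t)=f(y_t)$. All these points are nonzero and lie in the cube. Since $N(q)=N(x)$,
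\[
N(y)\le N(q)+N(x)=2N(q)\le2N(y_t).
\]
Applying~\eqref{eq:class} to $y_t\le y$ gives $G(1)-G(t)\le\gamma^{-1}2^\sigma(1-t)G'(t)$. As $G$ is nondecreasing, for $t\le\varrho/2$ we obtain
\[
G'(t)\ge\gamma2^{-\sigma}\big(G(1)-G(\varrho/2)\big).
\]
Integrate over $[0,\varrho/2]$ and use $G(0)\ge0$. With $\zeta=\gamma2^{-\sigma}\varrho/2\le1$, this gives $G(\varrho/2)\ge\zeta(G(1)-G(\varrho/2))$. Hence $p=y_{\varrho/2}$ satisfies
\begin{equation}\label{eq:p}
f(p)\ge\frac\zeta2G(1)\ge\frac{\gamma\varrho}{4\cdot2^\sigma}f(x).
\end{equation}

\emph{Comparison with $p$.} Since $y-q\le x$, \eqref{eq:z} gives $p\le\nu u+\varrho x/2\le z+\nu u$. It also gives $N(z)/(N(z)+\nu N(u))\ge\varrho/(2+\varrho)\ge\varrho/3$. Using $s'\ge1$, $1/\nu>\varrho h$ and $\varrho^{1+\sigma}h\ge1$,
\[
\frac{\gamma s'}{2\nu}\Big(\frac{N(z)}{N(z)+\nu N(u)}\Big)^\sigma\ge\frac{\gamma}{2\cdot3^\sigma}\,\varrho^{1+\sigma}h\ge\frac{\gamma}{2\cdot3^\sigma}.
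\]
Thus~\eqref{eq:adm} holds at budget $s'$ with $\Lambda=\gamma/(2\cdot3^\sigma)\le\frac12$. By~\eqref{eq:p},
\[
\frac{\Lambda}{1+\Lambda}f(p)\ge\frac{\gamma^2\varrho}{12\cdot6^\sigma}f(x)\ge\kappa s'\,\frac{\bar f(sc)}{s}.\qedhere
\]
\end{proof}

\section{Main Algorithm}\label{sec:alg}

The basic subroutine is stochastic gradient ascent on the surrogate of Theorem~\ref{thm:lin}. Its output lies in $\K\setminus\{0\}$, so it can serve as the next anchor. When $s=1$, all of its queries lie in $\K$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$\Asc(c,s)$ with $T$ iterations}
Set $v_1=c$ and $\eta=2D/(sB\sqrt T)$.\;
\For{$t=1,\dots,T$}{
Query the value $V_t=\bar f(\frac s2(c+v_t))$.\;
Draw $r_t$ uniformly from $[0,1]$ and query $g_t=\frac s2\bar\nabla f(\frac s2(c+r_tv_t))$.\;
Set $v_{t+1}=\Pi_\K(v_t+\eta g_t)$.\;
}
Return $c^+=(c+v_t)/2$ for an index $t\le T$ that maximizes $V_t$.\;
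\end{algorithm}

\begin{lemma}\label{lem:ascent}
If $\ell$ is reachable from $(c,s)$, then $c^+=\Asc(c,s)$ satisfies $\E\big(\ell-\bar f(sc^+)\big)_+\le sBD/(2\sqrt T)$.
\end{lemma}

\begin{proof}
Let $I_t$ be the indicator of the event that $V_j<\ell$ for all $j\le t$. It is determined before $r_t$ is drawn, and $g_t$ has conditional mean $\mathfrak g(v_t)$. When $I_t=1$, Theorem~\ref{thm:lin} gives $\ip{\mathfrak g(v_t)}{u-v_t}\ge(1+\Lambda)(\ell-V_t)\ge\ell-V_t$. The rounds with $I_t=1$ form a prefix, and $\|g_t\|_2\le sB/2$. Hence~\eqref{eq:oga} gives
\[
\E\sum_tI_t(\ell-V_t)\le\E\sum_tI_t\ip{g_t}{u-v_t}\le\tfrac12sBD\sqrt T .
\]
Finally, $\sum_tI_t(\ell-V_t)\ge T(\ell-\max_tV_t)_+$, and $\max_tV_t=\bar f(sc^+)$.
\end{proof}

If a maximizer of $N$ over $\K$ is available, Lemmas~\ref{lem:direct} and~\ref{lem:ascent} with $h=s=1$ give the constant coefficient $\gamma/(3\cdot9^\sigma)$. Without one, we need a short list of anchors that serves all norms.

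\begin{definition}
An \emph{$(n,k)$-cover} of $\K$ is a list $c_0,\dots,c_d\in\K\setminus\{0\}$ such that every $x\in\K$ satisfies
\[
(x-nc_0)_+\le\sum_{i=1}^d\mu_ic_i\qquad\text{for some }\mu\ge0\text{ with }\sum_i\mu_i\le k .
\]
\end{definition}

Since $u=(u\wedge nc_0)+(u-nc_0)_+$, the triangle inequality shows that a cover with $k>0$ satisfies
\begin{equation}\label{eq:dich}
N(u\wedge nc_0)\ge\frac{N(u)}2\qquad\text{or}\qquad\max_{i\ge1}N(c_i)\ge\frac{N(u)}{2k}.
\end{equation}
In all our covers, $c_i$ for $i\ge1$ is a nonzero maximizer of the $i$th coordinate over $\K$.

\begin{lemma}\label{lem:cover}
There is $c_0\in\K\setminus\{0\}$ such that, for all $n>0$ and $x\in\K$, the set $H=\{i:x_i>nc_{0,i}\}$ has at most $d/n$ elements. Consequently, $\K$ has an $(n,d/n)$-cover.
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates that are not identically zero on $\K$. By convexity, some point of $\K$ is positive on all of $I$. Let $c_0$ maximize $\sum_{i\in I}\log x_i$ over $\K$; this is the proportionally fair point~\cite{KMT}. First-order optimality gives $\sum_{i\in I}x_i/c_{0,i}\le|I|\le d$ for all $x\in\K$. Thus $|H|\le d/n$. Moreover, $(x-nc_0)_+\le\sum_{i\in H}c_i$.
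\end{proof}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Maximization with an unknown norm}\label{alg:main}
\KwIn{$h\ge1$ and a $(2h^\beta,h)$-cover $c_0,\dots,c_d$.}
Compute $x_i=\Asc(c_i,1)$ for $i=0,\dots,d$.\;
\If{queries are unrestricted}{
Set $J=\lceil\sigma(1+\sigma)\rceil$ and $y_{-1}=c_0$.\;
\For{$j=0,\dots,J$}{
Set $s_j=h^{\sigma(1-j/J)}$ and $y_j=\Asc(y_{j-1},s_j)$.\;
}
}
Return a point of largest value among $x_0,\dots,x_d$ and, if it was computed, $y_J$.\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} uses $O(dT)$ queries and projections. Its output $X\in\K$ satisfies
\begin{align*}
\E f(X)&\ge\frac{\gamma}{3\cdot9^\sigma}\,h^{-\sigma}f(u)-\frac{BD}{2\sqrt T}&&\text{in the feasible model},\\
\E f(X)&\ge\kappa^{J+1}h^{-\sigma}f(u)-\frac{(J+1)BD}{2\sqrt T}&&\text{in the unrestricted model}.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Feasible model.} Here $n=2h$ and $k=h$. Either alternative in~\eqref{eq:dich} gives an anchor with $N(c_i)\ge N(u)/(4h)$. Apply Lemmas~\ref{lem:direct} and~\ref{lem:ascent} to $(c_i,1)$.

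\emph{Unrestricted model.} Here $n=2h^{1+\sigma}$ and $k=h$. Under the second alternative in~\eqref{eq:dich}, the same argument gives the first bound of the theorem, which implies the second. So assume that $N(u\wedge nc_0)\ge N(u)/2$. Define
\[
\Phi_{-1}=h^{-\sigma}f(u),\qquad\Phi_j=\min\big\{\bar f(s_jy_j)/s_j,\ h^{-\sigma}f(u)\big\}\quad(0\le j\le J).
\]
We claim that $\kappa s_j\Phi_{j-1}$ is reachable from $(y_{j-1},s_j)$ for every $j\ge0$.

For $j=0$, the vector $(u\wedge nc_0)/(4h)$ is at most $\one$ and at most $nc_0/(4h)=s_0c_0/2$. Thus $N([s_0c_0/2])\ge N(u)/(8h)$, and Lemma~\ref{lem:direct} applies. For $j\ge1$, we have $s_j/s_{j-1}=h^{-\sigma/J}\ge h^{-1/(1+\sigma)}$, and Lemma~\ref{lem:contract} applies.

Since $\kappa\Phi_{j-1}\le h^{-\sigma}f(u)$,
\[
\Phi_j\ge\kappa\Phi_{j-1}-\frac1{s_j}\big(\kappa s_j\Phi_{j-1}-\bar f(s_jy_j)\big)_+ .
\]
Lemma~\ref{lem:ascent}, applied conditionally on $y_{j-1}$, gives $\E\Phi_j\ge\kappa\,\E\Phi_{j-1}-BD/(2\sqrt T)$. Iterate this inequality, and note that $f(y_J)\ge\Phi_J$ because $s_J=1$.
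\end{proof}

By Lemma~\ref{lem:cover}, every $\K$ has a $(2h^\beta,h)$-cover with $h=d^{1/(1+\beta)}$. Theorem~\ref{thm:alg} therefore proves both algorithmic claims of Theorem~\ref{thm:main}, with $O(d(1+B^2D^2/\varepsilon^2))$ queries. The cover comes from $d+1$ convex programs that do not involve $f$.

\begin{remark}
The algorithm also benefits from favorable norms. We may choose $c_1$ to be a maximal point of $\K$, so that $N(c_1)\ge(r_N/R_N)N(u)$. Lemmas~\ref{lem:direct} and~\ref{lem:ascent} then give the coefficient $\frac\gamma3(r_N/(9R_N))^\sigma$. This recovers~\eqref{eq:PA} up to a constant factor, with no access to $N$.
\end{remark}

\section{Unknown Norms with Matroid Constraint Sets}\label{sec:matroid}

Let $\M$ be a matroid on $V=\{1,\dots,d\}$ with rank function $\rho$ and $\rho(V)\ge1$. Its independence polytope $P_\M$ is the convex hull of the indicators of independent sets. A \emph{basis of $A\subseteq V$} is an independent subset of $A$ of size $\rho(A)$.

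\begin{definition}
For an integer $n\ge1$, let $k_n$ be the largest rank of a set $A\subseteq V$ that has $n$ pairwise disjoint bases, with $k_n=0$ if no set of positive rank does. Define
\[
h_\beta(\M)=\max_{n\ge1}\min\{k_n,\ n^{1/\beta}\}.
\]
\end{definition}

Since $k_1\ge1$ and $nk_n\le d$, we have $1\le h_\beta(\M)\le d^{1/(1+\beta)}$.

\begin{theorem}\label{thm:matroid}
In either query model and for every matroid $\M$, Algorithm~\ref{alg:main} with a suitable cover has coefficient $\Omega(h_\beta(\M)^{-\sigma})$ on $P_\M$. Every algorithm has coefficient $O\big((\log d/h_\beta(\M))^\sigma\big)$ on $P_\M$.
\end{theorem}

\begin{proof}
Write $h=h_\beta(\M)$ and $n=\lfloor h^\beta\rfloor+1\le2h^\beta$. Since $n^{1/\beta}>h$, the definition of $h$ forces $k_n\le h$. By the matroid union theorem of Edmonds and Nash-Williams~\cite[Chapter~42]{S}, there are disjoint independent sets $I_1,\dots,I_n$ and a set $A$ with
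\[
\sum_j|I_j|=|V\setminus A|+n\rho(A).
\]
We always have $\sum_j|I_j\setminus A|\le|V\setminus A|$ and $|I_j\cap A|\le\rho(A)$, so all these inequalities are tight. Thus the sets $I_j$ cover $V\setminus A$, and each $I_j\cap A$ is a basis of $A$. In particular, $\rho(A)\le k_n\le h$.

Let $c_0=\frac1n\sum_j\one_{I_j}$, which is nonzero because $\rho(V)\ge1$. For $x\in P_\M$, the vector $(x-nc_0)_+$ is supported on $A$. The $i$th coordinate of $c_i$ is $1$ unless $i$ is a loop, in which case $x_i=0$. Hence $(x-nc_0)_+\le\sum_{i\in A}x_ic_i$, and $x(A)\le\rho(A)\le h$. This is a $(2h^\beta,h)$-cover, so Theorem~\ref{thm:alg} gives the first claim.

The second claim is Theorem~\ref{thm:lower}(i) below, applied to a pair $(n,k_n)$ attaining $h_\beta(\M)$.
\end{proof}

For the cardinality constraint $\|x\|_1\le k$, we have $h_\beta=\min\{k,\lfloor d/k\rfloor^{1/\beta}\}$. Intermediate budgets are therefore the hardest. Up to logarithms, the worst budget is $\sqrt d$ with feasible queries and $d^{1/(\sigma+2)}$ with unrestricted queries. For the forests of a simple planar graph, an edge set of rank $k\ge1$ has fewer than $3k$ edges. So $k_3=0$ and $h_\beta\le2$, and the coefficient is dimension-free for all norms at once.

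\section{Lower Bounds}\label{sec:lower}

The hard instances have $\gamma=1$ and a weighted $\ell_1$ norm concentrated on a hidden set $S$. Let $S\subseteq W\subseteq V$, $k\ge1$ and $\delta\in(0,1]$. Let $\chi(t)=\int_0^t(1-r)_+\,dr$, and define
\[
a=\frac{\one_S}k+\frac{\delta}{2d}\one,\qquad w=\frac{\one_W}k+\frac{\delta}{2d}\one,
\]
\[
F_S(x)=\delta^\sigma\ip{w-a}{x}+\int_0^{\ip{a}{x}}\max\{t,\delta\}^\sigma\,dt,\qquad f_S=\chi\circ F_S .
\]
The function $f_S$ is $C^1$, nonnegative and monotone. Writing $b=\ip{a}{x}$, we have for $x\ne0$
\begin{equation}\label{eq:hard}
\frac{\nabla f_S(x)}{b^\sigma}=\big(1-F_S(x)\big)_+\Big[\Big(\frac\delta b\Big)^\sigma(w-a)+\max\Big\{1,\frac\delta b\Big\}^\sigma a\Big].
\end{equation}
Both factors are nonnegative and nonincreasing in $x$. By~\eqref{eq:ndr}, $f_S\in\mathcal F_{1,N^\sigma}$ for $N(x)=\sum_ia_i|x_i|$.

The set $S$ is invisible at points with $b\le\delta$. It is also invisible at points with a large mass on $W$, where $\chi$ has saturated. Unrestricted queries can explore the range between feasibility and saturation, and this accounts for the two exponents. The following theorem is proved in Appendix~\ref{apx:lower}.

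\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1]$, $\sigma>0$ and an algorithm that makes polynomially many queries.
\begin{enumerate}
\item[(i)] If $\M$ has a set of rank $k\ge1$ with $n$ disjoint bases, then in either model the coefficient on $P_\M$ is $O\big(\max\{(\log d)/k,\ n^{-1/\beta}\}^\sigma\big)$.
\item[(ii)] In the feasible model, the coefficient is $O(d^{-\sigma/2})$ on some downward-closed polytope in $[0,1]^d$.
\end{enumerate}
\end{theorem}

Part (ii) completes Theorem~\ref{thm:main}(i). For Theorem~\ref{thm:main}(ii), apply part (i) to the uniform matroid of rank $k=\lceil(\ln d)^{\beta/(1+\beta)}d^{1/(1+\beta)}\rceil$, with $n=\lfloor d/k\rfloor$. Both terms in the maximum are then $O((\log d/d)^{1/(1+\beta)})$, and $1+\beta=\sigma+2$.

\section{Results for Other Settings}\label{sec:online}

We now use the online model of~\cite{PA26}. An oblivious adversary fixes $f_1,\dots,f_T$. In round $t$, the learner plays $x_t\in\K$ and queries one point of $\K$. It receives a conditionally unbiased estimate of $\nabla f_t$ at that point, with Euclidean norm at most $B$. It sees no function values. The algorithm runs one gradient learner for each anchor and combines them by exponential weights; Appendix~\ref{apx:online} gives the details and the proof.

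\begin{theorem}\label{thm:online}
Given $h\ge1$ and a $(2h,h)$-cover, there is an algorithm that does not know $\gamma$, $\sigma$ or $N$ and has the following guarantee. If all $f_t$ belong to $\mathcal F_{\gamma,N^\sigma}$ for one monotone norm $N$, then
\[
\frac{\gamma}{3(9h)^\sigma}\max_{u\in\K}\sum_{t=1}^Tf_t(u)-\E\sum_{t=1}^Tf_t(x_t)\le4BD\sqrt{(d+1)\,T\ln(d+1)} .
\]
If $\sigma\ge1$, $h=\sqrt d$ and the cover is that of Lemma~\ref{lem:cover}, then the same bound holds for all $f_1,\dots,f_T\in\mathcal H_{\gamma,\sigma}$, with a different norm in each round.
\end{theorem}

Running an online algorithm on a single function and returning a random iterate gives an offline algorithm. Theorem~\ref{thm:lower} therefore also limits the coefficient of every online algorithm with polynomially many feasible queries per round and regret $\operatorname{poly}(d,B)\,T^{1-\Omega(1)}$.

\section{Conclusion}

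When the norm behind a power scaling is unknown, the best coefficient decays polynomially in the dimension. The exponent is exactly $\sigma/2$ for feasible queries and exactly $\sigma/(\sigma+2)$ for unrestricted queries. For matroids, the loss is governed by packings of disjoint bases. We have not closed the logarithmic gaps in Theorems~\ref{thm:main}(ii) and~\ref{thm:matroid}. We also leave open whether the unrestricted exponent can be attained online with square-root regret.

\appendix

\section{Related Work}\label{apx:related}

\paragraph{Scale-dependent curvature.}
The closest works are~\cite{GSS} and~\cite{PA26}. The first starts the continuous greedy process of~\cite{CCPV} at a multiple of a feasible point of maximum $\ell_1$ norm. Our anchors, and Lemma~\ref{lem:direct}, adapt that device. The second defines $\mathcal F_{\gamma,\theta}$ and keeps the scaling positive by working on $\K^*$. Its guarantees were carried over to delayed feedback in~\cite{Delay}. These works use a known scaling. We know of no earlier guarantee that is uniform over norms, and of no earlier form of Lemma~\ref{lem:contract}.

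\paragraph{Linearization and query restrictions.}
Averaging gradients along a ray is the boosting technique of Zhang et al.~\cite{ZDC}, which builds on non-oblivious local search~\cite{FW}. The reduction to linear rewards was developed in general form in~\cite{PA24}. Theorem~\ref{thm:lin} is a shifted, unweighted version of these arguments. Restrictions to feasible queries are studied for submodular objectives in~\cite{PQA,Origin}. For constant $\theta$ and $0\in\K$, feasible queries already give the coefficient $1-e^{-\gamma}$~\cite{ZDC,PA24}. In our setting the restriction costs a power of $d$ for every $\sigma>0$, although the origin is feasible.

\paragraph{Square-root barriers.}
Factors of about $\sqrt d$ are familiar from approximating and sketching set functions and from welfare maximization with value queries~\cite{GHIM,BDF,MSV}. Our lower bounds use the standard method from that literature, in which a random hidden set makes the objective agree with a reference function. The set system in Theorem~\ref{thm:lower}(ii) is the polynomial design of Nisan and Wigderson~\cite{NW}.

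\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

Run the algorithm with $B=2^{\sigma+1}\sqrt d$ and $\varepsilon=d^{-\sigma}$. It then makes at most $Q=d^m$ queries, for a constant $m$. Let $\mathcal X$ be the query domain, which is $\K$ or $[0,1]^d$.

\begin{lemma}\label{lem:hide}
Let $\delta\in[1/d,1]$, and suppose that $x(W)\le k$ for all $x\in\K$. Let $S\subseteq W$ be a random set that always satisfies $k/2\le|S|\le k$ and $\one_S\in\K$. Suppose that
\begin{equation}\label{eq:hide}
\Pr\big[x(S)>\delta k/2\big]\le\frac{\delta^\sigma}{Q+1}\qquad\text{for every }x\in\mathcal X\text{ with }x(W)\le k\delta^{-\sigma}.
\end{equation}
Then the coefficient of the algorithm on $\K$ is at most $2^{\sigma+4}(\sigma+1)\delta^\sigma$.
\end{lemma}

\begin{proof}
\emph{The instances.} On the cube we have $\ip{a}{x}\le2$, and $w\le2\cdot\one$. By~\eqref{eq:hard}, $0\le\nabla f_S\le2^\sigma w$, so $\|\nabla f_S\|_2\le B$. Since $\ip{a}{\one_S}\ge\frac12$, we have $F_S(\one_S)\ge2^{-\sigma-1}/(\sigma+1)$. As $\chi$ is nondecreasing and $\chi(t)\ge t/2$ on $[0,1]$,
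\begin{equation}\label{eq:opt}
\max_\K f_S\ge\frac{2^{-\sigma-2}}{\sigma+1}.
\end{equation}

\emph{The reference function.} Let $f_0(x)=\chi(\delta^\sigma\ip{w}{x})$. It does not depend on $S$, and it is a valid input by~\eqref{eq:ndr}. We always have $F_S(x)\ge\delta^\sigma\ip{w}{x}$. The functions $f_S$ and $f_0$ have the same value and gradient at $x$ in each of two cases.
\begin{itemize}
\item If $x(W)>k\delta^{-\sigma}$, then $\delta^\sigma\ip{w}{x}>1$. Both values equal $\frac12$, and both gradients vanish.
\item If $x(S)\le\delta k/2$, then $\ip{a}{x}\le\delta$. Hence $F_S(x)=\delta^\sigma\ip{w}{x}$ and $\nabla F_S(x)=\delta^\sigma w$.
\end{itemize}
By~\eqref{eq:hide}, any fixed $x\in\mathcal X$ distinguishes them with probability at most $\delta^\sigma/(Q+1)$.

\emph{Coupling.} Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output $X$ are at most $Q+1$ points of $\mathcal X$ that do not depend on $S$. With probability at least $1-\delta^\sigma$, none of them distinguishes $f_S$ from $f_0$. On that event the run on $f_S$ is identical, and $f_S(X)=f_0(X)\le\delta^\sigma\ip{w}{X}\le2\delta^\sigma$. Otherwise the value returned is at most $\frac12$.

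Averaging over the random bits and $S$, some fixed $S$ has $\E f_S(X)\le3\delta^\sigma$. A coefficient $\alpha$ must then satisfy $\alpha\max_\K f_S\le3\delta^\sigma+\varepsilon\le4\delta^\sigma$, and~\eqref{eq:opt} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (i).} Let $W$ be the union of the $n$ disjoint bases. It has rank $k$, so $x(W)\le k$ on $P_\M$. Put
\[
L=1+\ln(Q+1)+\sigma\ln d=O(\log d),\qquad\delta=32\max\{L/k,\ n^{-1/\beta}\}\ge1/d .
\]
If $\delta>1$, the claim is trivial, so assume that $\delta\le1$.

Build $S$ in $\lceil k/2\rceil$ steps. At each step, add a uniformly random new element of $W$ among those that keep the set independent. Before each step the set has $j<k/2$ elements. By the exchange property, each of the $n$ bases contains at least $k-j$ eligible elements. So every element is chosen with conditional probability at most $2/(nk)$.

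Fix $x\in[0,1]^d$. Since $e^t\le1+2t$ on $[0,1]$, the element $i$ chosen at any step satisfies $\E[e^{x_i}\mid\text{past}]\le1+4x(W)/(nk)$. There are at most $k$ steps, so
\[
\E e^{x(S)}\le\exp\big(4x(W)/n\big).
\]
Every $x$ considered in~\eqref{eq:hide} has $x(W)\le k\delta^{1-\beta}$. In the feasible model this reads $x(W)\le k$, and in the unrestricted model it is the condition in~\eqref{eq:hide}. Since $n\ge(32/\delta)^\beta\ge32\delta^{-\beta}$, we get $4x(W)/n\le\delta k/8$. Markov's inequality gives
\[
\Pr[x(S)>\delta k/2]\le e^{-3\delta k/8}\le e^{-L}\le\frac{d^{-\sigma}}{Q+1}\le\frac{\delta^\sigma}{Q+1}.
\]
Lemma~\ref{lem:hide} now proves (i).

\emph{Part (ii).} We may assume that $d$ is large. Let $t=\lceil2m+\sigma\rceil+1$. By Bertrand's postulate, there is a prime $q$ with $\sqrt d/4\le q\le\sqrt d$, and $q\ge2(t+1)$ for large $d$. Identify a set $W$ of $q^2$ coordinates with $\mathbb F_q^2$. For each of the $q^{t+1}$ polynomials $P$ over $\mathbb F_q$ of degree at most $t$, let $S_P\subseteq W$ be its graph. Each graph has $q$ elements, and two distinct graphs share at most $t$.

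Let $\K$ be the downward closure, within the cube, of the convex hull of the vectors $\one_{S_P}$. Take $k=q$ and $\delta=2(t+1)/q$, and let $S$ be a uniformly random graph. Every $x\in\K$ satisfies $x\le\sum_P\mu_P\one_{S_P}$ for some probability vector $\mu$. Hence $x(W)\le q$ and $x(S_P)\le q\mu_P+t$. So $x(S_P)>t+1=\delta k/2$ requires $\mu_P>1/q$, which holds for fewer than $q$ polynomials.

The probability in~\eqref{eq:hide} is therefore at most $q^{-t}$. Since $Q\le(4q)^{2m}$, this is at most $q^{-\sigma}/(Q+1)\le\delta^\sigma/(Q+1)$ for large $d$. Lemma~\ref{lem:hide} bounds the coefficient by $O(\delta^\sigma)=O(d^{-\sigma/2})$.
\end{proof}

\begin{remark}
In the unrestricted model, part (i) remains true if the algorithm can also query values of the norm. Define the monotone norms
\[
M(x)=\max\Big\{\|x\|_\infty,\ \frac{\delta^\sigma}{k}\sum_{i\in W}|x_i|\Big\},\qquad\widetilde N(x)=\max\{\ip{a}{|x|},\ \delta M(x)\}.
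\]
Wherever $F_S(x)<1$ on the cube, we have $M(x)\le1$, and so $\max\{\ip{a}{x},\delta\}=\max\{\widetilde N(x),\delta\}$. Thus~\eqref{eq:hard} also holds with $\widetilde N(x)$ in place of $b$, and $f_S\in\mathcal F_{1,\widetilde N^\sigma}$. For a fixed $x\ne0$, apply~\eqref{eq:hide} to $|x|/M(x)$. Except with probability $\delta^\sigma/(Q+1)$, we get $\widetilde N(x)=\delta M(x)$, which does not depend on $S$. The coupling then works with the reference pair $(f_0,\delta M)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:online}}\label{apx:online}

\begin{proof}
Let $m=d+1$, and fix a nonzero maximizer $u$ of $\sum_tf_t$ over $\K$. Each round contributes at most $f_t(u)-f_t(0)\le BD$ to the regret, so we may assume that $T\ge2m\ln m$.

\emph{The algorithm.} For $i=0,\dots,d$, keep a gradient-ascent iterate $v_{t,i}\in\K$, and let $x_{t,i}=(c_i+v_{t,i})/2$. Play $x_{t,i}$ with probability $p_{t,i}$ proportional to $\exp(\xi\sum_{\tau<t}\hat\ell_{\tau,i})$, where $\xi=\sqrt{\ln m/(2mT)}/(BD)$. Independently, draw a uniform index $i$, a uniform $r\in[0,1)$ and a fair coin.
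\begin{itemize}
\item On heads, query $(c_i+rv_{t,i})/2$, receive $o$, and set $\hat g_{t,i}=m\,o$.
\item On tails, query $rx_{t,i}$, receive $o$, and set $\hat\ell_{t,i}=2m\ip{o}{x_{t,i}}$.
\end{itemize}
All other estimates in that round are zero. Update each $v_{t,i}$ with $\hat g_{t,i}$ and step size $\eta=D/(B\sqrt{mT/2})$. Both possible query points lie in $\K$.

\emph{The individual learners.} On heads, all coordinates of the query point are below one. So the conditional mean of $\hat g_{t,i}$ is the surrogate of Theorem~\ref{thm:lin} for $f_t$ and $(c_i,1)$, evaluated at $v_{t,i}$. Also $\E\|\hat g_{t,i}\|_2^2\le mB^2/2$. Let $\Lambda_{t,i}\le\frac12$ be any deterministic numbers satisfying~\eqref{eq:adm} for $f_t$ and $(c_i,1)$, with $p=u$ and $\nu=1$. Theorem~\ref{thm:lin} and~\eqref{eq:oga} give
\begin{equation}\label{eq:base}
\sum_t\Lambda_{t,i}f_t(u)-\frac32\,\E\sum_tf_t(x_{t,i})\le BD\sqrt{mT/2}.
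\end{equation}

\emph{Combining the learners.} The conditional mean of $\hat\ell_{t,i}$ is $f_t(x_{t,i})-f_t(0)$, and its conditional second moment is at most $2mB^2D^2$. Moreover, $|\xi\hat\ell_{t,i}|\le1$ because $T\ge2m\ln m$. The usual potential argument for exponential weights~\cite{CL}, with $e^y\le1+y+y^2$ for $y\le1$, gives for every $i$
\[
\sum_t\hat\ell_{t,i}-\sum_{t,j}p_{t,j}\hat\ell_{t,j}\le\frac{\ln m}{\xi}+\xi\sum_{t,j}p_{t,j}\hat\ell_{t,j}^{\,2}.
\]
Taking expectations, the terms $f_t(0)$ cancel and
\begin{equation}\label{eq:master}
\E\sum_tf_t(x_{t,i})-\E\sum_tf_t(x_t)\le2BD\sqrt{2mT\ln m}.
\end{equation}
It now suffices to find one distribution $\pi$ on the anchors such that
\begin{equation}\label{eq:pi}
\sum_i\pi_i\Lambda_{t,i}\ge\frac\gamma2(9h)^{-\sigma}\qquad\text{for every }t .
\end{equation}
Indeed, add $\frac23$ times~\eqref{eq:base} to~\eqref{eq:master} and average over $\pi$. The resulting right-hand side is less than $4BD\sqrt{mT\ln m}$.

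\emph{A fixed norm.} By~\eqref{eq:dich}, some anchor has $N(c_i)\ge N(u)/(4h)$. Put all the mass of $\pi$ on it. Lemma~\ref{lem:direct} gives~\eqref{eq:pi}.

\emph{Changing norms.} Let $f_t\in\mathcal F_{\gamma,N_t^\sigma}$, and put $\lambda_{t,i}=\min\{1,N_t(c_i)/N_t(u)\}$. Then $\Lambda_{t,i}=\frac\gamma2(\lambda_{t,i}/3)^\sigma$ satisfies~\eqref{eq:adm}. The set $H=\{i:u_i>2hc_{0,i}\}$ does not depend on $t$, and $|H|\le h$ by Lemma~\ref{lem:cover}. We have $u\le(u\wedge2hc_0)+\sum_{i\in H}(u\wedge c_i)$. Applying $N_t$ and dividing by $N_t(u)$,
\[
1\le2h\lambda_{t,0}+\sum_{i\in H}\lambda_{t,i}.
\]
Let $\pi$ be proportional to the weights $2h$ at $0$ and $1$ at each $i\in H$. Then $\sum_i\pi_i\lambda_{t,i}\ge1/(3h)$. Since $\sigma\ge1$, Jensen's inequality gives~\eqref{eq:pi}.
\end{proof}

\end{document}
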